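# Exact Reconstruction from $k$-Anonymous Data with Optimally Few Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen's downcoding attacks show that, for suitable datasets of $N$ records with $\omega(\log N)$ attributes, the output of every minimal hierarchical $k$-anonymizer can be partly undone. We strengthen this theorem and determine, for each fixed $k$, how many attributes are needed to undo the anonymization completely.

First, we give a distribution and a hierarchy with $O(\log\log N)$ attributes for which every minimal anonymizer reveals the entire dataset exactly. To recover all but an $\varepsilon$ fraction of the records, $O(\log\log(1/\varepsilon))$ attributes suffice, independently of $N$. Second, we obtain compound predicate singling-out attacks with the same parameters. Third, we prove that both bounds are optimal up to a constant factor. With fewer attributes, every hierarchy and every distribution admit a minimal anonymizer under which more than $\varepsilon N$ records escape singling out. If records have $5\log N$ bits of min-entropy, they escape reconstruction too.

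## 1 Introduction

A $k$-anonymizer coarsens a table until each row appears at least $k$ times. It is *hierarchical* if the coarsened values come from a fixed tree of sets, and *minimal* if its output cannot be made more precise while remaining $k$-anonymous.

Cohen [2] proved that, for certain distributions and hierarchies, an adversary can refine the output of every such anonymizer. These *downcoding* attacks work even when all attributes are quasi-identifiers. They therefore extend to the many privacy definitions that coincide with $k$-anonymity in that case.

**Motivation.** The known attacks need $\omega(\log N)$ attributes, and they return refined records rather than the original ones. One might hope that narrow tables are safe, or that a minimal anonymizer can always keep something back. Cohen asked for a characterization of the power of downcoding and for settings in which it provably fails. We answer these questions for exact recovery, in terms of the number of attributes.

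**Contributions.** First, we replace refinement by exact reconstruction while reducing the number of attributes exponentially. For fixed $k$, the results compare as follows.

| | Attributes | Outcome | Failure probability |
|---|---|---|---|
| [2, Thm. 4.2] | $\omega(\log N)$ | $\Omega(N)$ records refined | $\mathrm{negl}(N)$ |
| [2, Thm. 4.3] | $\omega(\log N)$ | all records refined | $\alpha$ |
| Theorem 4.1 | $O(\log\log(1/\varepsilon))$ | $(1-\varepsilon)N$ records exactly | $2^{-\varepsilon N/4}$ |
| Theorem 4.1 | $O(\log\log(N/\alpha))$ | all records exactly | $\alpha$ |
| Theorem 4.2 | $O(\log(N/\alpha))$, binary | all records exactly | $\alpha$ |

Second, we make the same reduction in the number of attributes for compound predicate singling-out (PSO) attacks.

Third, we prove a matching lower bound that covers all hierarchies and all distributions. Isolating more than $(1-\varepsilon)N$ records against every minimal anonymizer takes between

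$$\tfrac1{33}\,4^k\log\log(1/\varepsilon)\qquad\text{and}\qquad(1+o(1))\,k4^k\log\log(1/\varepsilon)$$

attributes, for fixed $k$ and $\varepsilon\to0$ with $\varepsilon\ge1/N$. The same holds for reconstructing records of min-entropy at least $5\log N$.

**Organization.** Sections 2 and 3 cover earlier work and definitions. Sections 4 and 5 present the attacks, Section 6 presents the lower bound, and Section 7 concludes. The proofs are in the appendix.

## 2 Related Work

Minimal generalizations originate with Samarati [11], and Wong et al. [13] showed that minimality can expose sensitive values. The closest work is Cohen's [2]. We reuse his hierarchy of nested intervals $[0,t]$, together with his observation that a minimal anonymizer then publishes the maximum of each column in each class. His adversary for that hierarchy leaves an entry unresolved whenever it is masked by a larger value.

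Chhillar et al. [1] attack the local recoding algorithm of the ARX tool without knowing the distribution, and evaluate the attack on clinical data. Their goal is to shrink the set of plausible datasets for one kind of algorithm, whereas ours is exact recovery against all minimal ones. They point out that Cohen's adversary depends on the distribution. Domingo-Ferrer and Sánchez [4] stress that it depends on minimality. Our attacks share both features.

We also draw on classical combinatorics. Dushnik [5] introduced *suitable* families of orders, in which each member of each small set is the largest in some order. Spencer [12] showed that such families have doubly logarithmic size, using a construction credited to Hajnal. Füredi and Kahn [7] analyzed random orders, and Kierstead [9] sharpened the lower bounds. Claims A.2 and A.4 are versions of these known results, which we prove in the form we need. Theorem 4.2 uses the superimposed codes of Kautz and Singleton [8].

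Lower bounds for suitable families supply a small set in which one record is masked by the others. They do not show that a *minimal* anonymizer can use that set as a class. This is the main difficulty in Section 6.

## 3 Preliminaries

### 3.1 Notation

We follow [2], and $\log$ is to base 2. A dataset $\mathbf X=(\mathbf x_1,\dots,\mathbf x_N)$ consists of independent samples from a distribution $U$ on $\mathcal U^D$, where $\mathcal U$ is finite. Records are identified by their indices, so a set of records may contain repeated values. The distribution has *min-entropy at least $\lambda$* if no point has probability above $2^{-\lambda}$.

A *hierarchy* $H$ is a rooted tree of subsets of $\mathcal U$. Its root is $\mathcal U$, its leaves are the singletons, and the children of each internal node partition it into at least two parts. It is *binary* if there are always exactly two parts.

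A *box* is a product of $D$ nodes of $H$. For a nonempty set $S$ of records, $\mathrm{box}(S)$ is the smallest box containing them. It is found by taking the lowest common ancestor in each attribute.

### 3.2 Minimal hierarchical $k$-anonymity

Throughout, $2\le k\le N$ and every attribute is a quasi-identifier. An *anonymization* $\mathbf Y$ of a set of records assigns to each record $\mathbf x_i$ a box $\mathbf y_i\ni\mathbf x_i$, called its *row*. Every row that is used must be used at least $k$ times. The records sharing a row form a *class*. We write $\mathbf Z\preceq\mathbf Y$ if $\mathbf z_i\subseteq\mathbf y_i$ for all $i$.

**Definition 3.1** ([2]). An anonymization $\mathbf Y$ is *minimal* if no other anonymization $\mathbf Z$ of the same records satisfies $\mathbf Z\preceq\mathbf Y$. A *minimal hierarchical $k$-anonymizer* $M$ always outputs a minimal anonymization.

In a minimal anonymization, the row of a class $S$ is $\mathrm{box}(S)$, since otherwise it could be shrunk to that box.

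## 4 Reconstruction attacks on minimal anonymizers

### 4.1 Overview

With a hierarchy of nested intervals, each attribute reveals the largest value in each class. We let every attribute encode the same individual, using a different order on individuals. Classes have at most $2k-1$ members, so a suitable family of orders makes every member the largest somewhere. Dividing the population into small clusters then removes the dependence on $N$, at the cost of a few records per cluster.

### 4.2 Definition

As in [2], the adversary sees $\mathbf Y$ and knows $k$, $H$ and $U$. It does not know $M$. Rows within a class are identical, so recovery is understood up to their order.

**Definition 4.1** (Reconstruction). An adversary *reconstructs $r$ records* if it outputs a table of boxes $\mathbf Z\preceq\mathbf Y$ such that $r$ rows of $\mathbf Z$ are single points and $\mathbf X\preceq\mathbf Z$ after reordering rows within classes.

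Cohen measures a downcoding by the number $\Delta_N$ of strictly refined records and the number $\Delta_D$ of attributes strictly refined in each of them. We also track min-entropy, since records drawn from a very small set can be guessed without seeing $\mathbf Y$.

### 4.3 Minimal $k$-anonymizers enable exact reconstruction

**Theorem 4.1.** *Let $\varepsilon,\alpha\in(0,1)$, let $\lambda\ge0$ be an integer, and set $\ell=\lceil\log(44k/(\varepsilon^2\alpha))\rceil$. For every*

$$D\ \ge\ \min\{\,k4^k\log\ell,\ \ 3k^2\ell\,\}$$

*there are a binary hierarchy, a distribution of min-entropy at least $\lambda$, and an adversary with the following property. Against every minimal hierarchical $k$-anonymizer, the adversary reconstructs more than $(1-\varepsilon)N$ records with probability at least $1-\alpha^{\lceil\varepsilon N/4\rceil}$.*

*For $\varepsilon=1/N$, with probability at least $1-\alpha$ the adversary recovers all of $\mathbf X$, and its output is a downcoding with $\Delta_N=N$ and $\Delta_D=D$. When $k=N$, this last conclusion already holds for $D\ge N\ln(2N/\alpha)$.*

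For fixed $k$, taking $\varepsilon=1/N$ and $\alpha=N^{-\log N}$ gives complete recovery with negligible failure probability from $O(\log\log N)$ attributes.

Logarithmically many attributes suffice even for the simplest hierarchy, in which each attribute is a bit that is either published or suppressed.

**Theorem 4.2.** *Let $\mathcal U=\{0,1\}$ and $\alpha\in(0,1)$. Let $\lambda\ge\log(N^2/\alpha)$ be an integer, and let $D\ge8k^2\lambda$. There are a distribution of min-entropy $\lambda$ and an adversary that recovers all of $\mathbf X$ with probability at least $1-\alpha$ against every minimal hierarchical $k$-anonymizer.*

### 4.4 Example: $k=2$

Encode an individual $a\in\{0,\dots,7\}$ as $(a,\ a\oplus3,\ a\oplus5,\ a\oplus6)$, where $\oplus$ is bitwise XOR. Suppose that individuals 1, 4 and 6 form a class.

| Individual | Mask 0 | Mask 3 | Mask 5 | Mask 6 |
|---|---|---|---|---|
| 1 | 1 | 2 | 4 | 7 |
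| 4 | 4 | 7 | 1 | 2 |
| 6 | 6 | 5 | 3 | 0 |
| Published row | $[0,6]$ | $[0,7]$ | $[0,4]$ | $[0,7]$ |

Removing the masks from the four right endpoints gives $6,4,1,1$, which is the whole class. This works for every class of at most three distinct individuals, because the masks show all four patterns on every pair of bit positions.

## 5 Predicate singling-out attacks on minimal anonymizers

Cohen and Nissim [3] proposed predicate singling out as a test of anonymization under the GDPR. The *weight* of a predicate is the probability that a fresh sample from $U$ satisfies it. A predicate *isolates* if exactly one record of $\mathbf X$ satisfies it.

An *$(\alpha,L)$-compound PSO attack* [2] outputs, with probability at least $1-\alpha$, at least $L$ isolating predicates of negligible weight whose pairwise conjunctions have weight zero. Cohen achieves $L=\Omega(N)$ and $L=N$ with $\omega(\log N)$ attributes.

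**Theorem 5.1.** *Take the parameters of Theorem 4.1 with $\lambda=\omega(\log N)$. Every minimal hierarchical $k$-anonymizer enables an $(\alpha^{\lceil\varepsilon N/4\rceil}+N^22^{-\lambda},\,L)$-compound PSO attack with $L>(1-\varepsilon)N$.*

Thus, for fixed $k$, constantly many attributes suffice to single out 99% of the records, and $O(\log\log N)$ suffice to single out all of them. In both cases the failure probability can be made negligible.

## 6 Fewer attributes do not suffice

The attacks fix $U$ and $H$ and then succeed against every minimal anonymizer. The next theorem shows that no choice of $U$ and $H$ does substantially better.

**Theorem 6.1.** *Suppose that*

$$\log n\ \ge\ 4D+4k+2^{32D/4^k}\qquad\text{and}\qquad N\ \ge\ n^{32k+5D}.$$

*For every hierarchy $H$ and distribution $U$ there is a minimal hierarchical $k$-anonymizer $M$ with the following property. Let any adversary, given $M(\mathbf X)$, output at most $N$ predicates of weight at most $w$. With probability at least $1-6/n-N^4w$, more than $N/n^{16k}$ records satisfy none of the predicates.*

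The adversary may know $M$ and have unlimited computational power.

**Corollary 6.2.** *Fix $k$, let $\varepsilon\ge1/N$, and let $D\le\frac1{33}4^k\log\log(1/\varepsilon)$. For every $H$ and $U$ there is a minimal hierarchical $k$-anonymizer against which each of the following succeeds with probability $o(1)$ as $\varepsilon\to0$:*

1. *isolating more than $(1-\varepsilon)N$ records with disjoint isolating predicates of weight at most $N^{-5}$;*
2. *reconstructing more than $(1-\varepsilon)N$ records, provided $U$ has min-entropy at least $5\log N$.*

The case $\varepsilon=1/N$ shows that $\Theta(\log\log N)$ is the optimal number of attributes for complete reconstruction and for compound PSO attacks with $L=N$.

The proof divides the data universe into regions that can be anonymized separately. In a region of small probability, deleting a few records always permits a minimal anonymization that masks one of the remaining records. It follows that a random sample permits one with noticeable probability. In a region of large probability, we group most records first and then add the others without enlarging most boxes. Finally, we show that the output carries only $O(\log N)$ bits about each masked record.

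## 7 Conclusions

Minimal hierarchical $k$-anonymity can disclose 99% of a dataset exactly with a constant number of attributes, and all of it with $O(\log\log N)$. For fixed $k$, the doubly logarithmic dependence is optimal.

Our distributions are constructed for the attack, and we do not claim that they arise in practice. The anonymizer of Theorem 6.1 depends on $U$ and is only shown to protect a small fraction of records, so it is not a practical defense. It also does not rule out partial refinement. A factor of $O(k)$ remains between our bounds, inherited from the bounds on suitable families that we use.

## A Deferred Proofs

### A.1 Proof of Theorem 4.1

The first claim extends a bound that Cohen proves for his construction.

**Claim A.1.** *If $H$ is binary, every class of a minimal anonymization whose row is not a single point has at most $2k-1$ members.*

*Proof.* Choose an attribute in which the row is an internal node. If the class has at least $2k$ members, one child of that node contains $k$ of them. Refining exactly those $k$ rows to the child leaves at least $k$ rows unchanged. The result is an anonymization, contradicting minimality. ∎

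**Claim A.2** (after [7, 12]). *For $D$ and $\ell$ as in Theorem 4.1, there are bijections $\pi_1,\dots,\pi_D$ of $\{0,1\}^\ell$ with the following property. Whenever $a\notin\{a_1,\dots,a_{2k-2}\}$, some $d$ satisfies $\pi_d(a)>\pi_d(a_i)$ lexicographically for all $i$.*

*Proof.* First let $\pi_d(a)=a\oplus m_d$ for independent uniform masks $m_d$. It suffices that some mask disagrees with $a$, for every $i$, at the first position where $a_i$ differs from $a$. Such a requirement prescribes at most $2k-2$ bits. There are at most $(2L)^{2k-2}$ requirements on strings of length $L=\ell$. The probability that one of them is met by no mask is therefore at most $(2\ell)^{2k-2}\exp(-4^{1-k}D)$. This is less than 1 when $D\ge k4^k\log\ell$.

Alternatively, take independent uniform bijections. The failure probability is at most $2^{\ell(2k-1)}\exp(-D/(2k-1))$, which is less than 1 when $D\ge3k^2\ell$. ∎

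**Data distribution.** Let $G=\lceil\varepsilon N/(4k)\rceil$. Sample a cluster $c\in[G]$, an address $a\in\{0,1\}^\ell$, and a string $s\in\{0,1\}^\lambda$, independently and uniformly. The record has attributes

$$x_d=\bigl(c,\ \pi_d(a)\Vert s\bigr),$$

where the concatenation is read as an integer. The min-entropy is at least $\lambda$, and any single attribute determines the record.

The top of $H$ is any binary tree whose leaves are the $G$ clusters. Within cluster $c$, the node $\{c\}\times[0,t]$, for $t\ge1$, has children $\{c\}\times[0,t-1]$ and $\{(c,t)\}$.

**The adversary.** Consider each class whose row $\mathbf y$ lies within one cluster. For every $d$, decode the record whose $d$th attribute is the largest element of $y_d$. Replace one row of the class by each distinct decoded record. Leave all other rows unchanged.

**Analysis.** Within a cluster, the largest element of the lowest common ancestor of a set belongs to that set. Hence every decoded record belongs to its class, and the output is always a valid refinement.

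Call $(c,a)$ the *tag* of a record. Suppose that a record has a tag shared by no other record, and that its class lies within one cluster. By Claim A.1, the class has at most $2k-2$ other members, all with addresses different from $a$. By Claim A.2, the record is the largest in some attribute, so it is decoded. It remains to count the two kinds of exceptions.

A class meeting several clusters has the same internal node of the top tree in every attribute. There are at most $G-1$ such classes. By Claim A.1, they contain at most $(2k-1)(G-1)<\varepsilon N/2$ records.

Conditioned on all earlier records, a record repeats an earlier tag with probability at most $q=N/(G2^\ell)\le\varepsilon\alpha/11$. With $h=\lceil\varepsilon N/4\rceil$, the probability of at least $h$ repeats is at most

$$\binom Nh q^h\le\left(\frac{4eq}{\varepsilon}\right)^h\le\alpha^h.$$

If there are fewer repeats, at most $2(h-1)<\varepsilon N/2$ records have a shared tag. This proves the first assertion.

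For $\varepsilon=1/N$ we have $G=h=1$. With probability at least $1-\alpha$, all addresses are distinct and all records are decoded. Distinct records differ in every attribute, so no entry of $\mathbf Y$ is a singleton. Hence $\Delta_N=N$ and $\Delta_D=D$.

For $k=N$, define $\ell$ using $\alpha/2$ and choose the $\pi_d$ independently and uniformly. There is only one class. Given distinct addresses, the probability that some record is never the largest is at most $Ne^{-D/N}\le\alpha/2$. By averaging, some fixed choice of bijections has total failure probability at most $\alpha$. ∎

### A.2 Proofs of Theorems 4.2 and 5.1

*Proof of Theorem 4.2.* Draw $2^\lambda$ words in $\{0,1\}^D$, with each bit independently equal to 1 with probability $1/(2k)$. Fix one word and at most $2k-1$ others. In any position, the first has a 1 and all the others have a 0 with probability at least $1/(2ek)$. Since $2^{2k\lambda}e^{-D/(2ek)}<1$, there is a list of words in which such a position always exists. In particular, its words are distinct. Let $U$ be uniform on this list.

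With probability at least $1-\alpha$, the sampled records are distinct. Each class then has at most $2k-1$ members by Claim A.1. Every word outside a class has a 1 in a position where the row of that class is $\{0\}$. The adversary therefore recovers each class by listing the words contained in its row. ∎

*Proof of Theorem 5.1.* For each distinct decoded record, output the predicate testing equality with it. These predicates are disjoint and have weight at most $2^{-\lambda}$. They all isolate unless two records coincide, which has probability at most $N^22^{-\lambda}$. ∎

### A.3 Proof of Theorem 6.1

The hypothesis gives $n\ge2^{13}$ and $k,D\le(\log n)/4$. We use these bounds without further comment.

A record is *redundant* in a set if it lies in the box of the other members. A set of records is *good* if it has a minimal anonymization in which some record is redundant in its class.

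A set $S$ with $|S|\ge k$ is *tight* if all its $k$-subsets have the same box, which is then $\mathrm{box}(S)$. If $S$ is tight, or if $k\le|S|\le2k-1$, its only minimal anonymization is a single class. In a tight set with more than $k$ members, every member is redundant.

#### Combinatorial claims

**Claim A.3.** *Let $S_1,\dots,S_t$ be disjoint sets of records, each given a minimal anonymization. Suppose that no record of $S_j$ lies in $\mathrm{box}(S_i)$ when $i<j$. Then the union of the anonymizations is minimal, and its classes are those of the parts.*

*The hypothesis may be omitted for $j=t$ if $|S_t|=k$ and some member of $S_t$ lies outside $\mathrm{box}(S_i)$ for all $i<t$.*

*Proof.* Let $\mathbf Z$ be any anonymization refining the union, possibly equal to it. The rows of $S_i$ in $\mathbf Z$ lie within $\mathrm{box}(S_i)$. So the hypothesis prevents a record of $S_j$ from sharing a row with a record of $S_i$.

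In the exceptional case, the specified member of $S_t$ can share its row only with members of $S_t$. Its class must then be all of $S_t$.

In either case, $\mathbf Z$ restricts to an anonymization of each part. By minimality, it equals the union. ∎

**Claim A.4** (after [9, 12]). *Among any $n/2$ or more records, some record lies in the box of $2k-2$ others.*

*Proof.* For each attribute, order the records from left to right along the leaves of $H$, breaking ties by index. The records in any node form an interval. Consider these $D$ orders and their reverses. It suffices to find a record that, in each of the $2D$ orders, is below one of $2k-2$ others.

We maintain a pool of records and a set of *live* orders. Initially these are all the records and all the orders. Suppose that there are $v\ge2$ records and $r$ live orders. In each pair of records, one is above the other in at least half the live orders. So some record, the *pivot*, has this relation to at least $(v-1)/2$ others. For at least $v/2^{r+2}$ of those, the set of live orders in which the pivot is above them is the same. Keep only these records in the pool, and remove that set from the live orders.

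Do this $2k-4$ times. The number of live orders is at least halved each time, so the pool shrinks by a total factor of at most $2^{4D+4k-8}$. We are left with $r\le32D/4^k$ live orders and more than $2^{2^r}$ records.

The Erdős–Szekeres theorem [6] says that a sequence of $m^2+1$ distinct numbers has a monotone subsequence of length $m+1$. Applying it $r$ times gives three records that are monotone in every live order. The middle one is below one of the outer two in each live order, and below a pivot in each removed order. ∎

**Claim A.5.** *Every set $A$ of at least $n/2$ records becomes good after deleting at most $3k$ records.*

*Proof.* Choose $C\subseteq A$ with $k\le|C|\le2k-2$, and a record $b\in A\setminus C$ lying in $B=\mathrm{box}(C)$. These exist by Claim A.4. Make the choice so that $B$ is minimal under inclusion. Let $P$ be the set of records of $A$ in $B$. If a $k$-subset $Q\subseteq P$ has $\mathrm{box}(Q)\ne B$, minimality of $B$ implies that $\mathrm{box}(Q)$ contains no other record of $A$.

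Remove disjoint such sets $Q_1,\dots,Q_t$ from $P\setminus(C\cup\{b\})$ for as long as possible. Call the remainder $W$. Every $k$-subset of $W$ has box $B$.

- If $|W|\le k$, delete $W$ and set $S=C\cup\{b\}$. Then $k<|S|\le2k-1$.
- If $|W|>k$, delete $C\cup\{b\}$ and set $S=W$. Then $S$ is tight.

In both cases, the minimal anonymization of $S$ is a single class with row $B$ and a redundant member.

If $A\setminus P$ has fewer than $k$ records, delete it too. At most $3k$ records have been deleted. Now apply Claim A.3 to $Q_1,\dots,Q_t,S$, followed by $A\setminus P$ if it was kept. ∎

#### The anonymizer

Fix a rule that assigns a *default* minimal anonymization to every set of at least $k$ records, depending only on that set.

**Regions.** Put $\mu=N\cdot U$. Having chosen boxes $B_1,\dots,B_{j-1}$, choose an inclusion-minimal box $B_j$ for which the *region*

$$R_j=B_j\setminus(B_1\cup\dots\cup B_{j-1})$$

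has mass $\mu_j=\mu(R_j)\ge n$. Stop when no such box exists. There are at most $N/n$ regions, and the uncovered mass is less than $n$. By the choice of $B_j$,

$$\mu(B'\cap R_j)<n\qquad\text{for every box }B'\subsetneq B_j.\tag{1}$$

Call $R_j$ *small* if $\mu_j\le n^4$, and *large* otherwise. The regions do not depend on $\mathbf X$.

**Blocks.** Go through $j=1,2,\dots$. If $B_j$ contains at least $k$ records not yet assigned to a block, they form block $j$. Call a record a *stray* if it lies in a region containing fewer than $k$ records. Thus block $j$ consists of the records in $R_j$ and possibly some strays.

Let $O$ be the set of records left unassigned. If $0<|O|<k$, adjust the last block as follows. If that block and $O$ together have fewer than $2k$ records, merge them. Otherwise move the first $k-|O|$ records of the block, by index, into $O$.

By Claim A.3, any choice of minimal anonymizations for the resulting parts is minimal overall. The anonymizer $M$ uses the default on each part, except in the following two cases.

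**Small regions.** Call a small region *lucky* if its records form a good set of size at most $2n^4$. Suppose that a block consists exactly of the records of a lucky region. Among the class partitions witnessing goodness, $M$ uses the first in a fixed order on partitions of index sets. For the analysis, *mark* one redundant record.

**Large regions.** Let $p_j=\lfloor\mu_j/(Dn^2)\rfloor$. Then $p_j\ge\mu_j/(2Dn^2)\ge4k$. Call a large region *full* if it contains at least $p_j+2k$ records. In that case, call its last $p_j$ records, by index, *probes*. The adjustment above never merges the block of a full region and never moves a probe.

To *scan* a set of records in $B_j$, visit the proper sub-boxes of $B_j$ in a fixed order in which every box comes after its own sub-boxes. Whenever the current box contains at least $k$ ungrouped records, make them a group. Scanning has three properties.

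- **(S1)** Each group is tight, with box equal to the box at which it formed, since a $k$-subset with a smaller box would have been grouped earlier. This box contains no record that is grouped later or left over.
- **(S2)** No $k$ leftover records lie in a proper sub-box. If at least $k$ are left over, they form a tight set with box $B_j$.
- **(S3)** Deleting a leftover record, or a member of a group of size greater than $k$, changes nothing else. Indeed, no count of ungrouped records crosses the threshold $k$.

On the block of a full large region, $M$ proceeds as follows.

1. Scan the records that are not probes. Let $W$ be the leftover set.
2. Add each probe to the first group whose box contains it, if there is one.
3. Scan $W$ together with the remaining probes, appending the new groups. Let $W'$ be the leftover set.
4. If $|W'|\ge k$, make it a final group. If $0<|W'|<k$, merge it into the last group.
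5. Give every group its default anonymization.

By (S1) and the rule in step 2, the groups satisfy the hypothesis of Claim A.3. Hence $M$ is minimal on every dataset.

#### Marking records in large regions

Let $E$ consist of $W$ and the first record of each step-1 group of size greater than $k$. If $|E|\ge p_j$, call the first $p_j$ members of $E$ *candidates*. Otherwise let the probes be the candidates.

Two records of the block *conflict* if they lie in a common proper sub-box of $B_j$. A candidate in $E$ is *clean* if it conflicts with no probe. A candidate probe is *clean* if it conflicts with no member of $E$ and no other probe.

**Claim A.6.** *After step 3, a clean candidate either lies in $W'$, or is the only clean candidate in a step-1 group. In the latter case the group has more than $k$ members, its only minimal anonymization is a single class, and the candidate is redundant in it.*

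*Proof.* Before step 4, any two members of a group conflict.

A clean member of $E\setminus W$ lies in a tight group of size greater than $k$. That group receives no probe and contains no other member of $E$.

A clean probe placed in step 2 joins a group with no member of $E$ and no other probe. That group therefore consists of the probe and $k$ records whose box contains it. Its size is $k+1\le2k-1$.

Finally, every step-3 group contains a probe, by (S2), and all its members are probes or members of $W\subseteq E$. So it contains no clean candidate. All remaining clean candidates lie in $W'$. ∎

*Mark* every clean candidate, with two exceptions: those in $W'$ when $|W'|\le k$, and the one, if any, in a group that absorbs $W'$ in step 4. At most $k$ clean candidates per region are left unmarked. By Claim A.6 and (S2), the final group of each marked record is a single class in which that record is redundant.

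#### Many records are marked

**Claim A.7.** *With probability at least $1-6/n$, more than $N/n^{16k}$ records are marked.*

*Proof.* Either the small regions or the large regions have total mass at least $N/3$.

*Case 1: small regions.* Fix a small region and let $q=\mu_j/N\le1/2$. For $F\subseteq[N]$, let $\mathcal G_F$ be the event that the records in $R_j$ with indices outside $F$ form a good set of size at most $2n^4$. This event is independent of the records indexed by $F$. If it occurs and all those records miss $R_j$, the region is lucky. Hence

$$\Pr[\mathcal G_F]\le2^{|F|}\Pr[R_j\text{ is lucky}].$$

By Chebyshev's inequality, with probability at least $1/2$ the region contains between $n/2$ and $2n^4$ records. When it does, Claim A.5 gives a set $F$ of at most $3k$ records in $R_j$ for which $\mathcal G_F$ holds. Therefore

$$\frac12\ \le\sum_{|F|\le3k}q^{|F|}\Pr[\mathcal G_F]\ \le\ \Pr[R_j\text{ is lucky}]\sum_{f=0}^{3k}\frac{(2n^4)^f}{f!}.$$

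So the region is lucky with probability at least $(2n^4)^{-3k}/6\ge n^{-13k}$.

There are at least $N/(3n^4)$ small regions, so the expected number of lucky ones is at least $Nn^{-15k}/3$. Changing one record changes this number by at most 2. McDiarmid's inequality [10] then bounds the probability of falling $t$ below the mean by $e^{-t^2/(2N)}$. Thus at least $Nn^{-15k}/6$ regions are lucky, except with probability at most $\exp(-Nn^{-30k}/72)\le1/n$.

By a Chernoff bound, a region contains fewer than $k$ records with probability at most $e^{-n/8}$. The expected number of strays is therefore at most $k(N/n)e^{-n/8}$. Since $kn^{16k}\le e^{n/8}$, Markov's inequality shows that there are fewer than $Nn^{-16k}$ strays, except with probability at most $1/n$.

Every lucky region supplies a mark unless its block contains a stray or is the last block. With probability at least $1-2/n$, the number of marks is thus at least

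$$Nn^{-15k}/6-Nn^{-16k}-1\ >\ Nn^{-16k}.$$

*Case 2: large regions.* Since $p_j+2k\le\mu_j/2$, a large region fails to be full with probability at most $4/\mu_j\le1/n$.

Condition on which region, if any, contains each record, and on the values of all records other than probes. This fixes the blocks, the sets $E$, and the candidates. The probes remain independent, each distributed as $U$ conditioned on its region.

The points conflicting with a fixed point of $B_j$ are covered by at most $D$ proper sub-boxes. These are obtained by replacing one coordinate of $B_j$ with the child containing that point. By (1), a probe conflicts with the fixed point with probability at most $Dn/\mu_j$. So each candidate fails to be clean with probability at most $2p_jDn/\mu_j\le2/n$.

Let $p=\sum p_j$, summed over the large regions. Then $p\ge N/(6Dn^2)$. The expected amount by which the number of clean candidates falls short of $p$ is at most $3p/n$. By Markov's inequality, at least $p/2$ candidates are clean with probability at least $1-6/n$. At most $k\le p_j/4$ clean candidates in region $j$ are unmarked. Hence at least $p/4>Nn^{-16k}$ records are marked. ∎

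#### Marked records are hidden

**Claim A.8.** *Fix an index $i$ and all records other than $\mathbf x_i$. As $\mathbf x_i$ ranges over the values for which record $i$ is marked, $M(\mathbf X)$ takes at most $N^2$ values.*

*Proof.* There are at most $N$ choices for the region $R_j$ containing $\mathbf x_i$, so fix one. A marked record is not a stray. The blocks and the probes are therefore determined, and so are all rows outside block $j$. It remains to show that there are at most $N$ possibilities for the rows of block $j$.

Suppose that $R_j$ is large. Run steps 1–4 without record $i$, keeping the other probes the same. By (S3), Claim A.6 and the marking rule, the groups are the same as in the actual run, apart from the absence of $i$. In the actual run, the group containing $i$ is a single class whose row is the box of its other members. Naming that group determines the output, and there are at most $N$ groups.

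Suppose that $R_j$ is small. Let $A$ be its block, of size $s\le2n^4$. For each attribute $d$, let $\mathcal F_d$ be the family of nonempty index sets $\{a\in A:x_{a,d}\in v\}$, for $v\in H$. These families determine which records lie in the box of each subset of $A$, and hence all inclusions among those boxes. They therefore determine which partitions witness goodness, and which one $M$ chooses. Since record $i$ is redundant, this partition and the other records determine all the rows.

We now count the possibilities for $\mathcal F_d$. Its restriction to $A\setminus\{i\}$ is a known family of at most $2s$ nonempty sets, any two of which are nested or disjoint. Let $F$ be the smallest member of $\mathcal F_d$ containing $i$ and another index. Then $F\setminus\{i\}$ belongs to the restriction. The sets of the restriction that strictly contain $F\setminus\{i\}$ gain the index $i$, and those that do not contain $F\setminus\{i\}$ do not. So $\mathcal F_d$ is determined by $F\setminus\{i\}$ together with two bits, stating whether $F\setminus\{i\}$ and $\{i\}$ belong to $\mathcal F_d$.

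Over all attributes, this gives at most $(8s)^D\le n^{5D}\le N$ possibilities. ∎

We finish with a union bound over outputs, like the one Cohen and Nissim [3] use for mechanisms with a small range. Fix the adversary's coins, an index $i$, and the other records. On the outputs in Claim A.8, the adversary produces at most $N^3$ predicates in total. This collection does not depend on $\mathbf x_i$. So the probability that record $i$ is marked and satisfies one of the adversary's predicates is at most $N^3w$. Summing over $i$ and applying Claim A.7 proves Theorem 6.1. ∎

### A.4 Proof of Corollary 6.2

Set $\log n=(\log(1/\varepsilon))^{0.98}$. The bound on $D$ gives $2^{32D/4^k}\le(\log(1/\varepsilon))^{32/33}$. For fixed $k$ and sufficiently small $\varepsilon$, the first hypothesis of Theorem 6.1 therefore holds, and $n^{32k+5D}\le1/\varepsilon\le N$.

Apply the theorem with $w=N^{-5}$. Except with probability at most $6/n+1/N=o(1)$, more than $N/n^{16k}\ge\varepsilon N$ records satisfy none of the adversary's predicates.

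For the first statement, a successful adversary outputs at most $N$ predicates, each of weight at most $w$. Any other output can be replaced by the empty list. For the second, replace each single-point row of $\mathbf Z$ by the predicate testing equality with it. These predicates have weight at most $N^{-5}$ by the entropy assumption. ∎
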